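# The Energy–Spectrum Limit of Exact Over-the-Air Aggregation under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) requires a server to add the quantized updates of many battery-powered devices. Over-the-air computation (AirComp) saves spectrum by superposing the updates, and saves energy by transmitting only on strong channels. These two savings interfere, because the server does not know which device transmitted where. We determine the first-order limit of this tradeoff, over all codes, for Rayleigh fading when each device knows only its own channel. With $K$ devices and transmit signal-to-noise ratio $P\to0$, the capacity for computing the exact sum is
$$
(1+o(1))\,\frac{P\ln(1/P)}{4}\,\max\Big\{1-\kappa,\ \frac1{(1+\sqrt\kappa)^2}\Big\},\qquad \kappa=\min\Big\{1,\frac{\ln K}{\ln(1/P)}\Big\},
$$
uniformly in $K$ and in the quantizer precision. Time division is thus first-order optimal for $\kappa\le0.704\ldots$, and superposition is strictly better beyond that point. An arbitrarily large population needs four times the energy per bit of a single device. The converse combines an entropic form of the spread lemma from the theory of sunflowers with a perturbation that the decoder cannot distinguish from noise.

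## I. Introduction

In every round of FL, each device computes a model update and the server forms the sum of these updates. The updates are long and the devices are numerous, so the uplink makes heavy demands on both spectrum and battery energy.

Li et al. [1] address both demands with a multi-bit digital AirComp scheme. Devices superpose constellation symbols, and each device inverts its channel only when the gain exceeds a threshold. The resulting transmission probability $p_b$ is tuned, together with the amount of local computing, to reduce the training energy. Skipped symbols are lost, so the aggregate has an error that no increase in precision removes.

That optimization is carried out within one family of schemes, and it leaves the underlying question open. How much energy does precise aggregation require, for given spectrum and a given number of devices, if any code may be used? In particular, when does superposition save energy over orthogonal access?

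In this paper we answer these questions to first order in the low-power regime, where waiting for a strong channel pays most. Our contributions are as follows.

- We design a thresholded scheme that delivers the exact sum for any number of devices and any precision. Its transmission probability is $p_b=\sqrt P$.
- We prove a converse for all codes and all blocklengths. It shows that the better of this scheme and time division is first-order optimal. It also covers approximate aggregation at high precision.
- We locate the population size at which computing the sum becomes cheaper than collecting all updates. We also show that the cut-set bound with full channel knowledge is too large by a factor between $4$ and $16$.

Section II gives the model, and Section III describes the scheme. Section IV formulates and solves the energy minimization problem. Section V evaluates the solution, Section VI discusses related works, and Section VII concludes. The converse is proved in the Appendix.

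## II. Preliminaries of FL and AirComp FL

### A. Aggregation in FL

After local training and $B$-bit quantization, device $k\in\{1,\dots,K\}$ holds an update $W_k\in\{0,\dots,2^B-1\}^d$. The server needs the integer vector
$$
\Lambda=W_1+\dots+W_K .
$$
We write $H_0=dB\ln2$ for the size of one update. Information is measured in nats unless bits are specified.

### B. AirComp with Local Channel Knowledge

The devices share $n$ channel uses, and the server receives
$$
Y_i=\sum_{k=1}^K h_{ki}\tilde X_{ki}+Z_i,\qquad i=1,\dots,n. \tag{1}
$$
The variables $h_{ki}$ and $Z_i$ are independent $\mathcal{CN}(0,1)$ and are independent of the updates. Device $k$ chooses $\tilde X_k$ from $W_k$, its own coefficients $h_{k1},\dots,h_{kn}$, and private randomness. The server observes only $Y$.

Let $G_{ki}=|h_{ki}|^2$ be the gain and $X_{ki}=h_{ki}\tilde X_{ki}$ the received contribution. The average power constraint is
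$$
\mathbb E\sum_{i=1}^n \frac{|X_{ki}|^2}{G_{ki}}\le nP\qquad\text{for every }k. \tag{2}
$$
Throughout the paper,
$$
L=\ln\frac1P,\qquad \kappa=\min\Big\{1,\frac{\ln K}{L}\Big\},\qquad c(\kappa)=\frac14\max\Big\{1-\kappa,\frac1{(1+\sqrt\kappa)^2}\Big\}. \tag{3}
$$
Every $o(1)$ tends to zero as $P\to0$, uniformly in $K$ and $B$.

### C. Truncated Channel Inversion

A gain exceeds a threshold $g_{\rm th}$ with probability $p_b=e^{-g_{\rm th}}$. Raising the threshold makes each transmission cheaper. However, if symbols $x_k$ that meet a weak channel are dropped, the estimated average has a variance term $K^{-2}(1/p_b-1)\sum_kx_k^2$ [1, Lemma 1]. Our design postpones such symbols instead of dropping them.

## III. The Design of Exact AirComp

### A. Pulse Transmission and Detection

Suppose that device $k$ holds $v_k\in\{0,1\}^N$ with at most $w$ ones, and that the server wants $\sum_kv_k$. Each entry is assigned a frame of $m\ge2$ channel uses.

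For an entry equal to $0$, the device is silent. For an entry equal to $1$, it sends a single pulse $a/h_{ki}$. The pulse occupies the earliest of the first $m-2$ positions whose gain is at least $g_{\rm th}$. If there is no such position, it occupies the stronger of the last two. A device therefore needs to see its channel only one position ahead.

For two independent gains, $\mathbb E[1/\max(G,G')]=2\ln2<2$. Hence the expected energy of a pulse is at most
$$
a^2\big(1/g_{\rm th}+2(1-p_b)^{m-2}\big), \tag{4}
$$
and it is at most $2a^2$ when $m=2$.

Let $j_i$ be the number of pulses in position $i$, so that $\operatorname{Re}Y_i=aj_i+\operatorname{Re}Z_i$. Take $a=\theta_0+\theta_1$ with $\theta_0,\theta_1\ge1$. The server computes
$$
\hat j_i=\max\{0,\lceil(\operatorname{Re}Y_i-\theta_0)/a\rceil\}
$$
and adds these values within each frame. The resulting estimate of $\sum_kv_k$ has $\ell_1$ error at most $\sum_i|\hat j_i-j_i|$.

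An overestimate requires $\operatorname{Re}Z_i>\theta_0$. An underestimate requires both $j_i\ge1$ and $\operatorname{Re}Z_i\le-\theta_1$. Summing the tail bound $\Pr(\operatorname{Re}Z_i\ge x)\le\frac12e^{-x^2}$ over the possible error sizes gives, for every fading realization,
$$
\mathbb E\sum_i|\hat j_i-j_i|\le Nm\,e^{-\theta_0^2}+\min\{Nm,Kw\}\,e^{-\theta_1^2}. \tag{5}
$$
Given the fading, the summands are independent and their variances are bounded by an absolute constant.

### B. Removing the Detection Errors

Let $0<r\le N/3$ and $\zeta=\ln(N/r)$. The number $\mathcal V$ of points of $\mathbb Z^N$ with $\ell_1$ norm at most $2r$ satisfies
$$
\mathcal V\le e^{2r\zeta}\Big(\sum_{z\in\mathbb Z}e^{-\zeta|z|}\Big)^N\le e^{5r\ln(N/r)}.
$$
Choose a prime $q\in[\mathcal V,2\mathcal V]$. A random linear form modulo $q$ vanishes on each nonzero such point with probability $1/q$. Hence some linear form $\varphi$ vanishes on none of them.

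It follows that $\sum_k\varphi(v_k)$, together with an estimate of $\ell_1$ error at most $r$, determines $\sum_kv_k$. Each checksum $\varphi(v_k)$ has at most
$$
8r\ln(N/r)+2 \tag{6}
$$
bits. To add the checksums, the server only needs the sum of their binary digit vectors. This is a smaller instance of the same problem.

**Lemma 1 (Exact counting).** For every $K$ and all $v_1,\dots,v_K\in\{0,1\}^N$, the server can recover $\sum_kv_k$ using $4N$ channel uses and expected energy at most $150N$ per device. The error probability is $O(N^{-1/2})$, uniformly in $K$ and in the inputs.

*Proof.* We may assume that $N$ is large. Take $m=2$ and $\theta_0=\theta_1=3$. Then (5) is at most $4e^{-9}N<N/2000$. By Chebyshev's inequality, the error exceeds $r=N/1000$ with probability $O(1/N)$. By (6), the checksum fits in $\lfloor N/2\rfloor$ bits.

Send the checksums in the same way, and continue until the length is at most $\sqrt N$. In the last stage take $\theta_0^2=\theta_1^2=\ln N$. By (5), that stage has an error with probability at most $4N^{-1/2}$. The server decodes the stages in reverse order.

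The lengths sum to at most $2N$, and the failure probabilities sum to $O(N^{-1/2})$. The energy is at most $144N+8\sqrt N\ln N\le150N$. ∎

### C. The Low-Power Design

At low power, each pulse should carry many bits. We use its frame index for this purpose.

**Lemma 2 (Achievable rate).** For all sufficiently small $P$ and all $K,B$, the server can recover $\Lambda$ at rate
$$
\frac{H_0}{n}=(1+o(1))\frac{PL}{4(1+\sqrt\kappa)^2},
$$
with error probability tending to zero as $n\to\infty$, uniformly over the updates.

*Proof.* Set
$$
g_{\rm th}=\frac L2,\quad m=\Big\lceil\frac L{\sqrt P}\Big\rceil+2,\quad \theta_0^2=L+2\ln L,\quad \theta_1^2=\kappa L+2\ln L .
$$
Then $p_b=\sqrt P$. By (4), a pulse costs at most
$$
e_0=a^2(2/L+2P)=(2+o(1))(1+\sqrt\kappa)^2 .
$$

Each device divides its update into $w=\lfloor(1-L^{-1/2})nP/e_0\rfloor$ chunks of $u=\lfloor\log_2(P^{-1/2}L^{-2})\rfloor$ bits. It replaces each chunk by its indicator vector of length $2^u$. This produces $v_k$ with $N=w2^u$ entries and $w$ ones, and $Nm\le n/L$. The sum $\sum_kv_k$ gives the histogram of every chunk, and therefore determines $\Lambda$.

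Since $\min\{Nm,Kw\}\le nP^{1-\kappa}$, the bound (5) is at most $2nP/L^2$. With probability tending to one, the error is at most $r=3nP/L^2$. The checksum then has $O(nP/L)$ bits, so Lemma 1 delivers it within the remaining energy and channel uses. The rate is $wu\ln2/n$, and $u\ln2=(\frac12+o(1))L$. ∎

## IV. Spectrum and Energy Efficient Aggregation: Formulation and Solutions

### A. Energy Minimization Problem Formulation

Let the updates be independent and uniform. The computation capacity $C(K,B,P)$ is the supremum of the rates $H_0/n$ at which $\Lambda$ can be recovered under (2), with error probability vanishing as $n\to\infty$. A converse for uniform updates applies to every scheme that must handle arbitrary updates.

Minimizing the energy at a given spectral efficiency amounts to inverting $C$ as a function of $P$.

### B. A Limit for All Codes

The following bound allows the server to output several candidates for the sum.

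**Theorem 1.** For every $\eta>0$ there are $P_\eta>0$ and $c_\eta<\infty$ such that the following holds for all $P\le P_\eta$ and all $n,K,d,B$. Suppose that the server outputs a list of at most $\ell$ vectors that contains $\Lambda$ with probability at least $1-\epsilon$. Then
$$
(1-2\epsilon-\eta)H_0\le(c(\kappa)+\eta)\,nPL+\ln\ell+c_\eta . \tag{7}
$$

*Proof.* See Appendix A. ∎

The proof splits an arbitrary codeword into large entries, called pulses, and a faint remainder that carries almost no information. Pulses whose locations are cheap to describe are revealed. The other locations are so uncertain that the pulses of one device can be shrunk without the decoder noticing. After shrinking, a pulse $x$ sent at gain $G$ conveys at most about $(M(x)-G)^+$ nats, for an explicit function $M$. It costs $|x|^2/G$ in energy, and the largest ratio of these two quantities is $c(\kappa)L$.

### C. The Optimal Tradeoff

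**Theorem 2.** Uniformly in $K\ge1$ and $B\ge1$,
$$
C(K,B,P)=(c(\kappa)+o(1))\,P\ln(1/P).
$$

*Proof.* The upper bound is Theorem 1 with $\ell=1$. Lemma 2 achieves the second term in the maximum in (3).

For the first term, give each device $n/K$ channel uses at power $KP$ and apply Lemma 2 to that device alone. This achieves $(1+o(1))\frac14P\ln\frac1{KP}$, uniformly for $\kappa$ bounded away from $1$. For $\kappa\ge3/4$ the first term is not the larger one. ∎

Since $\ln(1/C)=(1+o(1))L$ and $c$ is continuous on $[0,1]$, inverting Theorem 2 solves the energy minimization problem.

**Corollary 1 (Minimum energy).** At a spectral efficiency of $\mathcal R\to0$ update bits per channel use, the minimum energy per bit per device is
$$
\frac{E_b}{N_0}=(1+o(1))\,\frac{4\ln2}{\ln(1/\mathcal R)}\,\min\Big\{\frac1{1-\kappa},(1+\sqrt\kappa)^2\Big\},
$$
where now $\kappa=\min\{1,\ln K/\ln(1/\mathcal R)\}$.

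The next corollary compares computation with every scheme that collects the individual updates, whether orthogonal or not.

**Corollary 2 (When AirComp helps).** The capacity per device for recovering all of $W_1,\dots,W_K$ is $\frac14(1-\kappa+o(1))PL$. Let $x_*$ be the positive root of $x^3+2x^2=2$, and let $\kappa_*=x_*^2=0.7044\ldots$. Computing the sum has a strictly larger first-order capacity if and only if $\kappa>\kappa_*$.

*Proof.* Time division achieves the stated rate, and Appendix B gives the converse. With $x=\sqrt\kappa$, the comparison follows from
$$
(1-x^2)(1+x)^2-1=x(2-2x^2-x^3).
$$
∎

Finally, the cost does not come from insisting on exact recovery.

**Corollary 3 (Approximate aggregation).** Let $P\le P_\eta$, and suppose that an estimate satisfies $\mathbb E\|\hat\Lambda-\Lambda\|^2\le d\sigma^2$. Then
$$
d\big[(1-3\eta)B\ln2-\ln(1+\sigma)-O_\eta(1)\big]\le(c(\kappa)+\eta)\,nPL .
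$$
Thus the limit in Theorem 2 is unchanged when $B\to\infty$ and $\ln(1+\sigma)=o(B)$.

*Proof.* List the integer points within distance $\sigma\sqrt{d/\eta}$ of $\hat\Lambda$. By Markov's inequality, the list contains $\Lambda$ with probability at least $1-\eta$. Comparing volumes gives $\ell\le[\sqrt{2\pi e}\,(\sigma/\sqrt\eta+\frac12)]^d$. Now apply (7). ∎

## V. Performance Evaluation

Table I evaluates the limiting formulas. Its entries are analytical, and no simulation is involved.

**Table I. Limiting energy per bit, relative to a single device at the same spectral efficiency**

| $\kappa$ | 0 | 0.25 | 0.5 | $\kappa_*$ | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|
| Best scheme collecting all updates | 1 | 1.33 | 2 | 3.38 | 5 | 10 | $\infty$ |
| Superposition (Lemma 2) | 1 | 2.25 | 2.91 | 3.38 | 3.59 | 3.80 | 4 |
| Optimum over all codes | 1 | 1.33 | 2 | 3.38 | 3.59 | 3.80 | 4 |

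One of the two pure strategies is always first-order optimal. Dividing the devices into groups that superpose separately therefore brings no first-order gain. Below $\kappa_*$ it suffices to use time division with $p_b=\sqrt{KP}$. Above $\kappa_*$ it suffices to use full superposition with $p_b=\sqrt P$.

The square root has a simple explanation. In the superposition scheme, the position of a pulse contains about $L$ nats. Finding a channel of gain $g_{\rm th}$ consumes $g_{\rm th}$ of them and divides the energy by $g_{\rm th}$. The product $g_{\rm th}(L-g_{\rm th})$ is largest at $g_{\rm th}=L/2$.

Our error terms decay slowly, so the table should not be read as a prediction at moderate power. The model also assumes independent fading, exact local channel knowledge, synchronization, and no feedback within a round. We do not bound the complexity of decoding the checksums.

## VI. Related Works

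Coded computation over Gaussian multiple-access channels was developed by Nazer and Gastpar [2], whose upper bound reveals the other messages to the receiver. In our model, revealing the fading as well gives the water-filling value $(1+o(1))PL$ (see [3]). Theorem 2 lowers this bound by a factor between $4$ and $16$ and attains the result. Jeon and Jung [4] and Wu et al. [5] achieve computation rates that do not vanish with $K$ by scheduling the devices with the strongest channels. This requires comparing gains across devices. Tang et al. [6] let devices wait for a strong slot in analog AirComp. We know of no earlier matching converse for digital aggregation with local channel knowledge in this regime.

Our scheme is assembled from known ideas. Position modulation with a gain threshold is due to Borade and Zheng [3]. Superposing indicator vectors is type-based multiple access [7], recently studied for AirComp with ideal channel compensation in [8]. Additive checksums follow Körner and Marton [9], and their cascade resembles Spielman's construction [10]. The expression $(1+\sqrt\kappa)^2$ is familiar from thresholding in sparse support recovery [11]. Our main contribution is the proof that no code does better.

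For $K=1$, Theorem 2 disagrees with Theorem 1 in the arXiv version of [3], which asserts the constant $1$ instead of $1/4$. The argument there uses $T$ messages on $w$ bands, and its rate formula requires $\ln T$ to be proportional to $w$. It then sets the duty cycle to $\epsilon T/w$, which exceeds one for large $w$.

The converse borrows from the spread lemma of Alweiss, Lovett, Wu and Zhang [12], its coding proof by Rao [13], and especially the posterior-sampling proof of Mossel, Niles-Weed, Sun and Zadik [14]. The subtraction of $G$ for each pulse plays the role of the state penalty of Gel'fand and Pinsker [15]. The last step applies Marton's transportation argument [16] with Talagrand's inequality [17]. Wu and Özgür [18] earlier used Gaussian concentration to improve a cut-set bound for relay channels.

## VII. Conclusion

We determined the first-order energy–spectrum limit of exact aggregation under Rayleigh fading with local channel knowledge, for every number of devices and every precision. Thresholded channel inversion attains this limit when combined with position modulation and additive checksums. Superposition gives a first-order saving once the number of devices exceeds about $P^{-0.704}$. It keeps the energy per bit within a factor of four of the single-device value, and this factor cannot be improved.

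## Appendix

### A. Proof of Theorem 1

Fix $\delta\in(0,1/4)$, and put $t=1-2\delta$ and $\lambda=(1+\delta)/t$. The symbol $\omega$ denotes a quantity bounded by $\varepsilon_\delta(P)(nPL+H_0)$, where $\varepsilon_\delta(P)\to0$ as $P\to0$. Its value may change from line to line, but $\varepsilon_\delta$ never depends on $n,K,d,B$ or the code.

We use two standard inequalities. The first is the variational bound
$$
\mathbb E f(V,G)\le I(V;G)+\mathbb E\ln\mathbb E_{\bar G}\,e^{f(V,\bar G)}, \tag{8}
$$
where $\bar G$ is an independent copy of $G$. The second is Talagrand's inequality [17]. For $\gamma_t=\mathcal{CN}(0,tI)$ and the quadratic Wasserstein distance $\mathsf W_2$, it states that every law $\mu$ satisfies
$$
\mathsf W_2(\mu,\gamma_t)^2\le t\,D(\mu\|\gamma_t). \tag{9}
$$

Set $\rho=\min\{1,KP\}$ if $K\ge L$, and $\rho=P$ otherwise. Let
$$
b=\ln(1/\rho),\qquad a_*=\sqrt L+\sqrt{L-b}.
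$$
In both cases $b/L=1-\kappa+o(1)$. For $x\ne0$ define
$$
s(x)=\frac{(|x|^2-b)^+}{2|x|},\qquad
M(x)=\begin{cases}(|x|-s(x))^2,&|x|\le a_*,\\ L,&|x|>a_*.\end{cases}
$$
Call $x$ *weak* if $|x|^2\le b$, and *strong* otherwise. For weak $x$ we have $M(x)=|x|^2$. For strong $x$ with $|x|\le a_*$ we have
$$
M(x)=s(x)^2+b. \tag{10}
$$

On $[\sqrt b,a_*]$, the function $M(x)/x=(x^2+b)^2/(4x^3)$ is convex, and $M(a_*)=L$. Checking the endpoints gives
$$
\beta:=\sup_{x\neq0}\frac{M(x)^2}{4|x|^2}=\frac14\max\Big\{b,\frac{L^2}{a_*^2}\Big\}=(c(\kappa)+o(1))L. \tag{11}
$$

Steps 1–3 concern a single device, so we omit its index.

#### Step 1: Pulses and the faint remainder

Splitting according to whether $G_i\le2L$, and using (2), we obtain
$$
\int_0^L\mathbb E\,\#\{i:|X_i|^2>y\}\,dy=\mathbb E\sum_i\min\{|X_i|^2,L\}\le3nPL. \tag{12}
$$
Hence there is $\tau\in[L^{1/4},L^{1/2}]$ such that $\nu=\mathbb E\,\#\{i:|X_i|^2>\tau\}$ satisfies
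$$
\tau\nu\le12nPL/\ln L. \tag{13}
$$
In particular, $\nu\ln L\le\omega$.

Let $Q_i$ be the Gaussian integer nearest to $X_i$ if $|X_i|^2>\tau$, and let $Q_i=0$ otherwise. The nonzero entries of $Q$ are the *pulses*. The *faint remainder* is $\xi=X-Q$. We have
$$
|Q_i|^2\le(1+o(1))|X_i|^2,\qquad |\xi_i|^2\le\min\{\tau,|X_i|^2\},\qquad \mathbb E\|\xi\|^2\le3nPL .
$$

Let $J\subseteq[n]$ be a random set, and let $\Gamma$ be a random vector of Gaussian integers supported in $J$. Then
$$
H(J)\le L\,\mathbb E|J|+nP,\qquad
H(\Gamma|J)\le O(\mathbb E|J|)+3\,\mathbb E\sum_i\ln(1+|\Gamma_i|). \tag{14}
$$
These are the cross-entropy bounds for the distributions proportional to $P^{|J|}$ and to $\prod_{i\in J}(1+|\Gamma_i|)^{-3}$.

For every $i$,
$$
\ln(1+|X_i|^2)\le\ln(1+2L)+(G_i-2L)^++|X_i|^2/G_i .
$$
Summing over the pulses gives
$$
\mathbb E\sum_i\ln(1+|Q_i|)\le\omega. \tag{15}
$$
Write $Q_J$ for $Q$ with the entries outside $J$ set to zero. By (14) and (15), $H(Q_J|J)\le\omega$ for every random $J\subseteq\operatorname{supp}Q$. In particular, $H(Q)\le L\nu+\omega$.

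#### Step 2: Revealing the pulses that are cheap to describe

Write $M(J)=\sum_{i\in J}M(Q_i)$, and let $J_0=\{i:|Q_i|>a_*\}$. Consider
$$
\Psi(J)=H(Q_J)-\lambda\,\mathbb EM(J)
$$
over all conditional laws of $J$ given $Q$ with $J_0\subseteq J\subseteq\operatorname{supp}Q$. This functional is bounded below, and $\Psi(J_0)\le\omega$ by Step 1.

Choose a law within $nP$ of the infimum, and draw $J$ from it using fresh private randomness. Put $U=Q_J$ and $R=Q-U$. Then $|R_i|\le a_*$ for all $i$, and
$$
H(U)\le\lambda\,\mathbb EM(J)+\omega. \tag{16}
$$

Now let $O\subseteq\operatorname{supp}R$ be any random set. We have $\Psi(J\cup O)\ge\Psi(J)-nP$ and $H(Q_{J\cup O})\le H(U)+H(O|U)+\omega$. Therefore
$$
H(O|U)\ge\lambda\,\mathbb EM(O)-\omega. \tag{17}
$$
This is the spread property of the unrevealed pulses.

#### Step 3: Posterior sampling

For a channel output $T$, let $\gamma$ be its law under the zero input. We write
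$$
D(T|\Theta)=\mathbb E\,D(P_{T|\Theta}\|\gamma),
$$
and note that $I(\Theta;T)\le D(T|\Theta)$.

**Lemma 3.** Suppose that, given $(\Theta,V)$, the variable $T$ has density $f_V$ with respect to $\gamma$. Draw $V'$ afresh from the conditional law of $V$ given $(\Theta,T)$. For any probability densities $\bar f_{v,v'}$ with respect to $\gamma$,
$$
D(T|\Theta)+I(V;V'|\Theta)\le\mathbb E\ln\frac{f_V(T)f_{V'}(T)}{\bar f_{V,V'}(T)}. \tag{18}
$$

*Proof.* Condition on $\Theta$, and let $f=\mathbb Ef_V$. The triple $(V,V',T)$ has density $f_Vf_{V'}/f$ with respect to $P_V\otimes P_V\otimes\gamma$. Its divergence from the law with density $\bar f_{V,V'}$ equals the right side of (18) minus $D(P_T\|\gamma)$. By data processing, this divergence is at least $I(V;V')$. Average over $\Theta$. ∎

All Gaussian shifts to which we apply this lemma are bounded, so its terms are finite.

**Lemma 4 (The faint remainder).** Let $A=\xi+Z_0$, where $Z_0\sim\mathcal{CN}(0,\delta I)$ is independent. Then $I(W,Q,U;A)\le\omega$.

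*Proof.* Apply Lemma 3 with $\Theta=(W,Q,U)$, $V=(\xi,G)$, and $\bar f_{v,v'}$ proportional to $f_vf_{v'}$. Writing $I_0=I(V;V'|\Theta)$, we get
$$
D(A|\Theta)+I_0\le\frac2\delta\,\mathbb E\operatorname{Re}\langle\xi,\xi'\rangle .
$$

Let $g_0=L/\sqrt{\ln L}$. By (2) and Cauchy–Schwarz, the positions with $G_i\le g_0$ or $G_i'\le g_0$ contribute at most $2\sqrt{g_0nP\cdot3nPL}\le\omega$ to the expected inner product. By symmetry and $2|\xi_i\xi_i'|\le|\xi_i|^2+|\xi_i'|^2$, the other positions contribute at most
$$
\Phi=\mathbb E\sum_i|\xi_i|^2\,\mathbf 1\{G_i'>g_0\}.
$$

The entries of $G'$ are independent exponential variables. Put $\zeta=g_0/(2\tau)$, so that $\zeta|\xi_i|^2\le g_0/2$. Then (8) gives
$$
\zeta\Phi\le I(\xi;G')+e^{-g_0}\,\mathbb E\sum_i\big(e^{\zeta|\xi_i|^2}-1\big)
\le H(\Theta)+I_0+\zeta e^{-g_0/2}\,\mathbb E\|\xi\|^2 .
$$
Consequently,
$$
D(A|\Theta)+I_0\le\frac{4\tau}{\delta g_0}\big(H(\Theta)+I_0\big)+\omega .
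$$
For small $P$ the coefficient is less than one, so $I_0$ can be dropped from both sides. Finally, $H(\Theta)\le H_0+L\nu+\omega$ and $\tau/g_0\to0$, while (13) gives $\tau L\nu/g_0\le12nPL/\sqrt{\ln L}$. ∎

Call $T$ an *admissible observation* if it is obtained by passing $R$ through a memoryless channel, with independent channel randomness, such that
$$
\mathbb E\big[(\ln f_x(T_i)-\lambda M(x))^+\,\big|\,R_i=x\big]\le1/\delta\qquad\text{for }x\ne0. \tag{19}
$$
Here $f_x$ is the density of the output for input $x$ relative to the output law for input $0$.

For a Gaussian observation $v+z$ with $z\sim\mathcal{CN}(0,t)$, the log-likelihood ratio satisfies
$$
\frac{|v|^2+2\operatorname{Re}(\bar vz)}t\le\lambda|v|^2+\frac{|z|^2}{\delta t}. \tag{20}
$$
We will use this to verify (19).

**Lemma 5 (Admissible observations).** Every admissible observation satisfies

(a) $D(T|U)\le\omega$;

(b) $I(W;U,T)\le\dfrac{\lambda^2}{1-\delta}\,\beta nP+\omega$.

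*Proof.* Apply Lemma 3 with $V=(R,G)$, and with either $\Theta=U$ or $\Theta=(W,U)$. In each case let $O=\operatorname{supp}R\cap\operatorname{supp}R'$, and choose the probability density
$$
\bar f=\prod_{i\in\operatorname{supp}R'}f_{R_i'}\prod_{i\in\operatorname{supp}R\setminus O}f_{R_i}.
$$
The ratio in (18) is then $\prod_{i\in O}f_{R_i}(T_i)$. Summing (19) over all of $\operatorname{supp}R$ gives
$$
D(T|\Theta)+I(R,G;R'|\Theta)\le\lambda\,\mathbb EM(O)+\nu/\delta. \tag{21}
$$
Since $O$ is a subset of both supports, $H(O|R)$ and $H(O|R')$ are at most $\nu\ln2\le\omega$.

For (a), take $\Theta=U$. By (17),
$$
I(R;R'|U)\ge H(O|U)-H(O|R)-H(O|R')\ge\lambda\,\mathbb EM(O)-\omega .
$$
Substituting this into (21) proves (a).

For (b), take $\Theta=(W,U)$. By (16) and (21),
$$
\begin{aligned}
I(W;U,T)&\le H(U)-H(U|W)+D(T|W,U)\\
&\le\lambda\,\mathbb EM(J\cup O)-H(U|W)-I(G;R'|W,U)+\omega .
\end{aligned}
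$$
Since $G$ is independent of $W$ and $J=\operatorname{supp}U$,
$$
H(U|W)+I(G;R'|W,U)\ge I(G;U,R')\ge I(G;J\cup O)-\omega .
$$
Moreover, $\mathbb Ee^{(1-\delta)G_i}=1/\delta$, so (8) gives
$$
I(G;J\cup O)\ge(1-\delta)\,\mathbb E\sum_{i\in J\cup O}G_i-\nu\ln(1/\delta).
$$
Combining these bounds, we obtain
$$
I(W;U,T)\le\mathbb E\sum_{i\in J\cup O}\big[\lambda M(Q_i)-(1-\delta)G_i\big]+\omega .
$$
Each summand is at most
$$
\frac{\lambda^2M(Q_i)^2}{4(1-\delta)G_i}\le\frac{\lambda^2\beta}{1-\delta}\cdot\frac{|Q_i|^2}{G_i}.
$$
The power constraint (2) now proves (b). ∎

#### Step 4: Hiding a perturbation in the noise

Carry out Steps 1 and 2 independently for every device. Let $R_k^{\rm w}$ consist of the weak entries of $R_k$, and let $\mathcal S_k$ be the set of positions of its strong entries. Define
$$
\Delta_{ki}=s(R_{ki})\,R_{ki}/|R_{ki}|\quad\text{for }i\in\mathcal S_k,\qquad \Delta_{ki}=0\quad\text{otherwise}.
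$$

Introduce the following variables, independent of each other and of the devices:

- $Z_0,Z_2\sim\mathcal{CN}(0,\delta I)$;
- $Z_1,Z^{(1)},\dots,Z^{(K)}\sim\mathcal{CN}(0,tI)$;
- a set $\Pi\subseteq[n]$ that contains each position independently with probability $\rho$.

Put
$$
A=\sum_k\xi_k+Z_0,\qquad \Xi=\sum_kR_k^{\rm w}+Z_1,\qquad F=\Pi\cup\bigcup_k\mathcal S_k,\qquad \Gamma=\Big(\sum_kR_k\Big)_F .
$$
Let $\mathbf U=(U_k)_k$ and $\Sigma=(\Lambda,\mathbf U,A,\Xi,F,\Gamma)$. The perturbed noise for device $k$ is
$$
N_k=Z^{(k)}-\Delta_k .
$$
The next lemma says that, on average over $k$, it remains close to Gaussian noise even when $\Sigma$ is known.

**Lemma 6.** $\ \frac1K\sum_kD(N_k|\Sigma)\le\omega$.

*Proof.* If $K<L$, then $a_*^2=b$. Hence every $\Delta_k$ is zero, and so is every divergence. Assume therefore that $K\ge L$, and let $\mathbf N=(N_k)_k$.

Divergence from a product measure is superadditive, and the pairs $(N_k,U_k)$ are independent. Thus
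$$
\begin{aligned}
\sum_kD(N_k|\Sigma)\le D(\mathbf N|\Sigma)&=\sum_kD(N_k|U_k)+I(\mathbf N;\Sigma|\mathbf U)\\
&\le\sum_kD(N_k|U_k)+I(\mathbf N;A,\Xi,F|\mathbf U)+H(\Gamma|F)+H(\Lambda).
\end{aligned}\tag{22}
$$
Since $K\ge L$, we have $H(\Lambda)\le(1+\log_2K)H_0\le K\omega$. Also, $\mathbb E|F|\le KnP+\sum_k\nu_k$ and $\ln(1+|\Gamma_i|)\le\sum_k\ln(1+|Q_{ki}|)$. Hence (14) and (15) give
$$
H(\Gamma|F)\le K\omega. \tag{23}
$$

Define the single-device observations
$$
A_k=\xi_k+Z_0,\qquad \Xi_k=R_k^{\rm w}+Z_1,\qquad F_k=\Pi\cup\mathcal S_k .
$$
Expand the mutual information in (22) by the chain rule. In the $k$th term, reveal all variables of the other devices, including their $Z^{(j)}$. These variables are independent of $(N_k,U_k,A_k,\Xi_k,F_k)$. Together with $(A_k,\Xi_k,F_k)$, they determine $(A,\Xi,F)$. Therefore
$$
\begin{aligned}
I(\mathbf N;A,\Xi,F|\mathbf U)&\le\sum_kI(N_k;A_k,\Xi_k,F_k|U_k)\\
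&\le\sum_k\big[I(N_k;\Xi_k,F_k|U_k)+I(Q_k,U_k;A_k)\big].
\end{aligned}\tag{24}
$$
The second inequality holds because $(N_k,\Xi_k,F_k)$ is independent of $A_k$ given $(Q_k,U_k)$. By Lemma 4, $I(Q_k,U_k;A_k)\le\omega$. Furthermore,
$$
D(N_k|U_k)+I(N_k;\Xi_k,F_k|U_k)\le D(N_k,\Xi_k,F_k|U_k).
$$

It remains to check that $(N_k,\Xi_k,F_k)$ is an admissible observation of $R_k$. A weak entry $x$ only shifts $\Xi_{ki}$ by $x$. A strong entry shifts $N_{ki}$ by an amount of modulus $s(x)$ and forces $i\in F_k$. The latter adds $\ln(1/\rho)=b$ to the log-likelihood ratio. In both cases (19) follows from (20), using (10) in the strong case. Lemma 5(a) completes the proof. ∎

#### Step 5: Decoding from the perturbed signal

Let $\tilde Z_k$ equal $Z^{(k)}$ on $F$ and $Z_1$ outside $F$. Given all device variables, $\Pi$ and $Z_0$, its law is $\gamma_t$. It is therefore independent of them. The vector
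$$
y_\Sigma=\sum_jU_j+A+\Gamma+\Xi_{F^c}
$$
is a function of $\Sigma$, and
$$
y_\Sigma+Z^{(k)}_F+Z_2=\sum_jX_j+Z_0+\tilde Z_k+Z_2. \tag{25}
$$
Since $2\delta+t=1$, this has the law of the true channel output, jointly with the updates.

Define the perturbed signal
$$
Y^{(k)}=y_\Sigma+(N_k)_F=\sum_{j\ne k}X_j+U_k+A_k+T_k,\qquad T_k=R_k-\Delta_k+\tilde Z_k. \tag{26}
$$
On the support of $R_k$ we have $|R_{ki}-\Delta_{ki}|^2=M(R_{ki})$. By (20), $T_k$ is admissible.

**Lemma 7.** There is a constant $c'_\delta$ such that
$$
H(W_k|U_k,A_k,T_k)\le2\epsilon H_0+\ln\ell+\frac4\delta D(N_k|\Sigma)+c'_\delta .
$$

*Proof.* Let $\phi_v(y)$ be the probability that the list produced from $y+Z_2$ contains $v$. Then $\sum_v\phi_v(y)\le\ell$. For a fixed value of $\Sigma$, put
$$
\psi(z)=\phi_\Lambda(y_\Sigma+z_F).
$$
The pair $(Z^{(k)},Z_2)$ is independent of $\Sigma$. By (25), $\int\psi\,d\gamma_t$ is thus the success probability given $\Sigma$. Call $\Sigma$ good if this probability is at least $1/2$. By Markov's inequality, $\Sigma$ is good with probability at least $1-2\epsilon$.

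Fix a good $\Sigma$. The set $\mathcal A=\{z:\psi(z)\ge1/4\}$ has $\gamma_t(\mathcal A)\ge1/3$. Changing the mean of $Z_2$ and applying Cauchy–Schwarz gives
$$
\psi(z')\le\sqrt{\psi(z)}\;e^{\|z-z'\|^2/\delta}.
$$
Hence
$$
-\ln\psi(z)\le2\ln4+\frac2\delta\operatorname{dist}(z,\mathcal A)^2 .
$$
Apply (9) to $P_{N_k|\Sigma}$ and to $\gamma_t$ conditioned on $\mathcal A$. The triangle inequality for $\mathsf W_2$ then yields
$$
\mathbb E[-\ln\psi(N_k)\mid\Sigma]\le2\ln4+\frac4\delta\big(D(P_{N_k|\Sigma}\|\gamma_t)+\ln3\big). \tag{27}
$$

Given $Y^{(k)}$ and $(W_j,X_j)_{j\ne k}$, assign to each possible update $w$ the weight
$$
\frac1{2\ell}\,\phi_{w+\sum_{j\ne k}W_j}\big(Y^{(k)}\big)+\frac12e^{-H_0}.
$$
These weights sum to at most one. The conditional entropy of $W_k$ is therefore at most the expected negative logarithm of the weight of $W_k$. For good $\Sigma$, use the first term and (27). Otherwise, use the second term. This proves the claimed bound for $H(W_k\mid Y^{(k)},(W_j,X_j)_{j\ne k})$.

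Finally, the other devices are independent of $(W_k,U_k,A_k,T_k)$. By (26), this entropy equals $H(W_k|U_k+A_k+T_k)$, which is at least $H(W_k|U_k,A_k,T_k)$. ∎

#### Step 6: Completion of the proof

The observation $T_k$ is independent of $A_k$ given $(W_k,Q_k,U_k)$. Lemmas 4 and 5(b) therefore give
$$
I(W_k;U_k,A_k,T_k)\le I(W_k;U_k,T_k)+I(W_k,Q_k,U_k;A_k)\le\frac{\lambda^2}{1-\delta}\,\beta nP+\omega. \tag{28}
$$
Add the bound of Lemma 7, average over $k$, and apply Lemma 6 and (11). We obtain
$$
H_0\le\frac{\lambda^2}{1-\delta}\,c(\kappa)\,nPL+2\epsilon H_0+\ln\ell+c'_\delta+\omega .
$$
The factor $\lambda^2/(1-\delta)$ tends to one as $\delta\to0$. Choosing first $\delta$ and then $P_\eta$ sufficiently small proves (7). ∎

### B. Proof of the Converse in Corollary 2

Use the construction of Appendix A with two changes: take $J=\emptyset$, so that $U_k=0$, and take $M(x)=\min\{|x|^2,b\}$. Then $\beta=b/4$.

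Lemma 4 and (23) remain valid. Lemma 5(b) also remains valid, because its proof uses Step 2 only through (16), which is now trivial. By (20), $(\Xi_k,F_k)$ is admissible for this choice of $M$.

By (25), the channel output can be generated from $(A,\Xi,F,\Gamma)$ and independent noise. The chain-rule argument of (24), followed by the argument of (28), gives
$$
I(W_1,\dots,W_K;Y)\le H(\Gamma|F)+\sum_kI(W_k;A_k,\Xi_k,F_k)\le K\Big(\frac{\lambda^2}{1-\delta}\cdot\frac b4\,nP+\omega\Big).
$$
If all updates are recovered with error probability $\epsilon$, Fano's inequality shows that the left side is at least $(1-\epsilon)KH_0-\ln2$. Divide by $Kn$, and let $n\to\infty$ with $\epsilon\to0$. Since $b=(1-\kappa+o(1))L$ and $\delta$ is arbitrary, the rate is at most $\frac14(1-\kappa+o(1))PL$. ∎
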